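# Rank-Width Governs the Approximate Compilation of Quadratic Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate knowledge compilation accepts a controlled number of errors in exchange for a smaller circuit. For circuits in deterministic decomposable negation normal form (d-DNNF), this exchange is known to pay for some classifiers and to be useless for some algebraic functions. We give a criterion that decides the matter for every quadratic threshold function, for constant error under the uniform distribution. The relevant parameter is the least real rank-width $r$ of the weight matrix of a nearby quadratic threshold function. Up to factors polynomial in the number $n$ of variables and a change of the error constant, the optimal d-DNNF size lies between $2^{\Omega(r)}$ and $(\log n)^{O(r)}$. When the interaction graph has bounded degeneracy the gap closes, and the size is exponential in the least treewidth of a nearby quadratic threshold function. The lower bound holds for unstructured circuits, including cases where balanced rectangle covers are small.

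## 1 Introduction

Knowledge compilation translates a piece of knowledge into a representation on which queries are cheap [Darwiche and Marquis, 2002]. A central target language is d-DNNF, because it supports weighted model counting in linear time. Compiling a classifier into this language makes it possible to compute probabilities of its decisions and to reason about them [Chan and Darwiche, 2003]. Exact compilation often takes exponential size [Bova et al., 2016]. Since a learned classifier is itself inexact, it is reasonable to compile an approximation instead.

Results are known in both directions. Linear threshold functions have approximating OBDDs of polynomial size [Gopalan et al., 2011], and so do Bayesian network classifiers of bounded treewidth [Chubarian and Turán, 2020]. On the negative side, de Colnet and Mengel [2020] formalized weak and strong approximation. Extending work of Bollig et al. [2002], they proved exponential d-DNNF lower bounds for certain bilinear forms over $\mathbb F_2$ and for linear codes. They then asked which classes of functions can be approximated efficiently, and singled out models learned from data.

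We answer the size side of this question, one function at a time, for *quadratic threshold functions*. These are the classifiers that compare a real polynomial of degree two with zero. They include tree augmented naive Bayes classifiers, classifiers whose classes are modeled by positive pairwise Markov networks, quadratic-kernel support vector machines, and networks with one hidden layer of square activations. We make no assumption on the weights, the threshold or the interaction graph.

Let $\mathrm{size}_\varepsilon(f)$ be the least size of a d-DNNF that differs from $f$ on at most an $\varepsilon$ fraction of the inputs. Let $\mathrm{rw}_\varepsilon(f)$ be the least real rank-width of a quadratic threshold function within that distance of $f$. We show that for every fixed $\varepsilon>0$ there is a smaller constant $\varepsilon'>0$ such that all quadratic threshold functions satisfy

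$$
\mathrm{size}_{\varepsilon'}(f)\ \ge\ \frac{2^{\Omega(\mathrm{rw}_\varepsilon(f))}}{\mathrm{poly}(n)},
\qquad
\mathrm{size}_{2\varepsilon}(f)\ \le\ \mathrm{poly}(n)\,(\log n)^{O(\mathrm{rw}_\varepsilon(f))}.
$$

The upper bound comes from a simple strategy: arrange the variables in a tree and pass a few rounded linear forms up each edge. The lower bound says that no d-DNNF does much better, on any function of the class. In particular, arbitrary approximating d-DNNFs for these functions can be made structured at nearly polynomial cost, with some loss of accuracy. For interaction graphs of bounded degeneracy we remove the remaining factor $\log\log n$ in the exponent and characterize polynomial size exactly.

The lower bound needs a new method. The bounds of de Colnet and Mengel pass through balanced rectangle covers, which examine one cut of each proof tree. Some of our hard functions have such covers of linear size, because their difficulty is spread over many cuts. We instead decompose the variance of the polynomial over all gates of the circuit. If the variance over the models is small, we extract from the circuit a matrix of small rank-width close to the weight matrix. To make the variance small, we tilt the distribution towards the decision boundary and write the tilt as a mixture of product distributions.

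The closest technical precedent is the lower bound for the Gap-Hamming problem [Chakrabarti and Regev, 2012; Vidick, 2012; Sherstov, 2012], which concerns one quadratic form and one fixed cut. Lower bounds that hold for every member of a class, in terms of a width parameter, are known for the exact compilation of monotone formulas of bounded arity and degree [Amarilli et al., 2020]. Leland and Choi [2025] give approximation lower bounds for deterministic probabilistic circuits, again through rectangles. Rank-width is due to Oum and Seymour [2006], and its version over $\mathbb F_2$ has been used for the exact evaluation of quadratic exponential sums [de Colnet et al., 2026]. Over the reals it is closely related to the hierarchically semiseparable matrices of numerical analysis [Xia et al., 2010].

**Outline of the paper.** Section 2 fixes notation and tools. Section 3 states the characterization. We prove the upper bound in Section 4 and the lower bound in Section 5. Section 6 treats sparse graphs and gives examples, and Section 7 concludes. Two standard proofs are placed in the appendix.

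## 2 Preliminaries

We work with a set $V$ of $n\ge4$ variables with values in $\{-1,1\}$. Probabilities and expectations refer to the uniform distribution $\mathcal U$ unless another one is named. We write $[P]$ for the truth value of a condition $P$, and identify a Boolean function with the event that it is true.

For a real matrix $M$, the submatrix with rows $S$ and columns $Z$ is $M[S,Z]$, the Frobenius norm is $\|M\|_F$, and the operator norm is $\|M\|$. The positive semidefinite order is $\preceq$. Vectors and matrices indexed by a subset of $V$ are padded with zeros when needed, and $I_S$ is the identity on $\mathbb R^S$.

**Deterministic decomposable NNF.** Our circuits have literals and constants as inputs and binary AND and OR gates. Their size is the number of gates. The *scope* $S_t$ of a gate $t$ is the set of variables below it. A circuit is a *d-DNNF* if the children of each AND gate have disjoint scopes and the children of each OR gate have no common model. It is *structured* if there is one binary tree with leaf set $V$ such that the two child scopes of each AND gate lie in the two subtrees of some node [Pipatsrisawat and Darwiche, 2008].

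We call a d-DNNF *normal* if it has no constants, every gate is reachable from the output, the output has scope $V$, and the two children of each OR gate have equal scopes. A satisfiable d-DNNF of size $s$ has an equivalent normal one of size $O(sn)$, and conditioning on a partial assignment does not increase size [Darwiche and Marquis, 2002]. We also need the following closure property, proved in the appendix.

**Lemma 1.** *Let $g$ have a d-DNNF of size $s$. Let $\varphi$ be a Boolean function of the values of $k$ linear forms with integer coefficients in $[-W,W]$. Then $g\wedge\varphi$ has a d-DNNF of size $O(sn)(2nW+1)^{2k}$.*

**Definition 1** (Weak approximation [de Colnet and Mengel, 2020])**.** A function $g$ is a *weak $\varepsilon$-approximation* of $f$ if $\Pr[f\ne g]\le\varepsilon$. We write $\mathrm{size}_\varepsilon(f)$ for the least size of a d-DNNF computing one.

**Quadratic threshold functions.** A *quadratic polynomial* has the form
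$$q(x)=\tfrac12x^\top Mx+b^\top x+a,$$
where the *weight matrix* $M$ is real and symmetric with zero diagonal. Its variance is $\sigma(q)^2=\frac12\|M\|_F^2+\|b\|^2$. Its *graph* has an edge $uv$ whenever $M_{uv}\ne0$, and $\mathrm{tw}(M)$ is the treewidth of this graph. The function $[q\ge0]$ is a *quadratic threshold function* (QTF).

**Definition 2** (Rank-width)**.** Let $M$ be a real symmetric matrix. Consider a rooted binary tree with leaf set $V$, and let $S_t$ be the set of leaves below node $t$. The *width* of the tree is the maximum over $t$ of the rank of $M[S_t,V\setminus S_t]$. The *rank-width* $\mathrm{rw}(M)$ is the least width of such a tree.

For a QTF $f$, let $\mathrm{rw}_\varepsilon(f)$ be the least rank-width of the weight matrix of a quadratic polynomial $q'$ such that $[q'\ge0]$ weakly $\varepsilon$-approximates $f$. Define $\mathrm{tw}_\varepsilon(f)$ in the same way with treewidth.

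Rank-width ignores the diagonal and does not increase when we pass to a principal submatrix or pad with zeros. It increases by at most $k$ when we add a matrix of rank $k$, or change the rows and columns of $k$ variables.

**Probabilistic tools.** The *influence* of a variable $i$ on $q$ is $\mathbb E(\partial_iq)^2$. A nonconstant $q$ is *$\tau$-regular* if all influences are at most $\tau\sigma(q)^2$. We use four published facts.

- **Hypercontractivity** [Bonami, 1970]. A polynomial $q$ of degree $d$ satisfies $\mathbb Eq^4\le9^d(\mathbb Eq^2)^2$.
- **Anti-concentration** [Carbery and Wright, 2001; Mossel et al., 2010]. A $\tau$-regular quadratic polynomial satisfies $\Pr[|q|\le\gamma\sigma(q)]=O(\gamma^{1/2}+\tau^{1/16})$. See [Kane, 2014, Lemma 8 and Theorem 12].
- **The Hanson–Wright inequality** [Rudelson and Vershynin, 2013]. For some absolute $c>0$, every symmetric matrix $N$ satisfies
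$$\Pr\big[|x^\top Nx-\operatorname{tr}N|>z\big]\le2\exp\big(-c\min(z^2/\|N\|_F^2,\ z/\|N\|)\big).$$
- **Convex concentration** [Talagrand, 1995]. Under any product distribution on $[-1,1]^m$, a convex 1-Lipschitz function differs from its median by at least $z$ with probability at most $4e^{-z^2/16}$.

## 3 The Characterization

Our main result is the following.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $0<\varepsilon\le1/2$ there are $\varepsilon'>0$ and $C$ such that every QTF $f$ on $n$ variables satisfies*

*a) $\mathrm{size}_{\varepsilon'}(f)\ \ge\ 2^{c\cdot\mathrm{rw}_\varepsilon(f)}/n^{C}$,*

*b) $\mathrm{size}_{2\varepsilon}(f)\ \le\ n^{C}\,(\varepsilon^{-1}\log n)^{\mathrm{rw}_\varepsilon(f)/c}$.*

*The bound in b) is attained by a structured d-DNNF.*

Combining the two parts gives the next statements directly.

**Corollary 1.** *A class of QTFs has weak $\varepsilon$-approximations by d-DNNFs of quasi-polynomial size for every fixed $\varepsilon>0$ if and only if $\mathrm{rw}_\varepsilon$ is polylogarithmic on the class for every fixed $\varepsilon>0$.*

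*Moreover, for every $\varepsilon>0$ there are $\varepsilon'>0$ and $C$ such that every QTF with $\mathrm{size}_{\varepsilon'}(f)\le s$ has a weak $\varepsilon$-approximation by a structured d-DNNF of size $(sn)^{C\log\log n}$.*

Both proofs move between approximating a polynomial and approximating its sign. This is unsafe when a few large weights can cancel exactly, so we first branch on a constant number of variables. We use the regularity lemma of Diakonikolas et al. [2014] in the following form, for which the appendix includes a proof. Here $q_\rho$ is $q$ conditioned on the partial assignment $\rho$, still regarded as a polynomial on $V$.

**Lemma 2.** *Let $0<\varepsilon\le1/2$ and $B=2/\sqrt\varepsilon$. There are $D=D(\varepsilon)$ and $\gamma=\Theta(\varepsilon^2)$, with $\gamma\le\varepsilon$, such that every quadratic polynomial $q$ has a decision tree of depth at most $D$ whose leaves $\rho$, apart from a set of total probability at most $\varepsilon$, are of two kinds:*

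- *decided leaves, where $|\mathbb Eq_\rho|\ge B\sigma(q_\rho)$;*
- *open leaves, where $|\mathbb Eq_\rho|<B\sigma(q_\rho)$ and $\Pr[|q_\rho|\le\gamma\sigma(q_\rho)]\le\varepsilon$.*

Let $H$ be the set of variables queried anywhere in this tree, so $|H|\le2^D$. Put $M_*=M[V\setminus H,V\setminus H]$. This block is common to all leaves, and small changes to it are harmless.

**Lemma 3.** *Let $M'$ be a symmetric matrix on $V\setminus H$. Suppose that $\|M_*-M'\|_F\le\|M_*\|_F$, and that $\|M_*-M'\|_F^2\le\varepsilon\gamma^2\sigma(q_\rho)^2$ for every open leaf $\rho$. Obtain $q'$ from $q$ by replacing the off-diagonal entries of $M_*$ by those of $M'$. Then $[q'\ge0]$ weakly $3\varepsilon$-approximates $[q\ge0]$.*

*Proof.* The difference $e=q-q'$ does not involve $H$, and $\mathbb Ee^2\le\frac12\|M_*-M'\|_F^2$.

At an open leaf, a disagreement requires $|q_\rho|\le\gamma\sigma(q_\rho)$ or $|e|>\gamma\sigma(q_\rho)$. Each has probability at most $\varepsilon$.

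At a decided leaf, $\mathbb Ee^2\le\frac12\|M_*\|_F^2\le\sigma(q_\rho)^2$. If $\sigma(q_\rho)=0$, then $e=0$. Otherwise a disagreement requires $|q_\rho-\mathbb Eq_\rho|+|e|\ge B\sigma(q_\rho)$, which has probability at most $4/B^2=\varepsilon$.

The remaining leaves contribute at most $\varepsilon$. ∎

## 4 Small d-DNNFs for Small Rank-Width

An *automaton* on a binary tree with leaf set $V$ assigns a state to every node. The state of a leaf is a function of its variable, and the state of an inner node is a function of the states of its children. The state of the root determines acceptance.

An automaton with $N$ states per node yields a structured d-DNNF of size $O(nN^2)$. The gate for a state of a node is the disjunction, over the pairs of child states leading to it, of the conjunctions of the two corresponding gates.

**Lemma 4.** *Let $q$ be a quadratic polynomial with $\sigma(q)=1$, given with a tree of width at most $r$, and let $0<\gamma\le1/2$. There is a function $\tilde q$ with $\Pr[|\tilde q-q|>\gamma]\le\gamma$ such that $[\tilde q\ge0]$ is computed by an automaton with $(n/\gamma)^{O(1)}(\gamma^{-1}\log n)^{O(r)}$ states per node. The tree of the automaton depends only on the given tree.*

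*Proof.* We first balance the tree, in the manner of Courcelle and Kanté [2007]. Call a connected part of the given tree a *piece*. If $j$ edges leave a piece, then the cut between its variables and all others has rank at most $jr$.

Take a piece with at most two leaving edges and at least two variables. Split it at an edge so that each part has at most two thirds of its variables. If a part has three leaving edges, delete the node where the paths between them meet. This breaks the part into at most three pieces with at most two leaving edges each, which we group in two binary steps. Recursing, and discarding pieces without variables, gives a tree of height $h=O(\log n)$ and width at most $4r$.

For a node $t$ of the new tree, let $P_t$ be the orthogonal projection onto the column space of $M[S_t,V\setminus S_t]$, and put $y_t=P_tx$. If $t$ has children $t_1,t_2$, its column space lies in the direct sum of theirs. Also $M[S_{t_1},S_{t_2}]=P_{t_1}MP_{t_2}$. Hence
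$$
y_t=P_t(y_{t_1}+y_{t_2}),\qquad q(x)=a+\sum_{v\in V}b_vx_v+\sum_{t\text{ inner}}y_{t_1}^\top My_{t_2}.\tag{1}
$$

Set $\eta=\gamma^2/(10h)$, and let $\tilde y_t=y_t$ at leaves. At an inner node, write $P_t(\tilde y_{t_1}+\tilde y_{t_2})$ in a fixed orthonormal basis of the range of $P_t$. Obtain $\tilde y_t$ by replacing each coordinate $z$ with $\eta\lfloor z/\eta+u\rfloor$, where the offsets $u$ are independent and uniform in $[0,1)$. Each rounding is unbiased and has error at most $\eta$.

Fix $x$ and put $e_t=\tilde y_t-y_t$. The errors of two siblings are independent and have disjoint supports, and projections do not increase norms. Hoeffding's lemma and induction on the height therefore give
$$\mathbb E\exp(w^\top e_t)\le\exp(h\eta^2\|w\|^2/2)\quad\text{for all }w.\tag{2}$$
In particular, $e_t$ has mean zero and covariance at most $h\eta^2I$.

Replacing $y$ by $\tilde y$ changes the summand of $t$ in (1) by
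$$e_{t_1}^\top My_{t_2}+y_{t_1}^\top Me_{t_2}+e_{t_1}^\top Me_{t_2}.$$
For fixed $x$ these three terms are centered and uncorrelated. Averaged over $x$, the second moment of their sum is at most $3h\eta^2\|M[S_{t_1},S_{t_2}]\|_F^2$. These squared block norms add up to at most 1, and for fixed $x$ the changes at nodes of equal depth are independent. By Cauchy–Schwarz over the $h$ depths, the total change has second moment at most $3h^2\eta^2$. It exceeds $\gamma/2$ in absolute value with probability at most $\gamma/2$.

By (2), Hoeffding's inequality for $y_t$ and a union bound, with probability at least $1-\gamma/2$ all coordinates of all $\tilde y_t$ are bounded by some $R=O(\sqrt{\log(n/\gamma)})$. Fix offsets for which the two bad events together have probability at most $\gamma$ over $x$.

Finally, round each of the fewer than $2n$ nonconstant summands of (1) to a multiple of $\gamma/(4n)$, which adds an error of at most $\gamma/2$. The state of $t$ consists of $\tilde y_t$ and the sum of the rounded summands in its subtree. A failure state is entered, and passed upwards, if a coordinate exceeds $R$. The root state defines $\tilde q$, arbitrarily in case of failure. There are $(2R/\eta+1)^{4r}(n/\gamma)^{O(1)}$ states. ∎

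*Proof of Theorem 1 b).* Choose $q$ of rank-width $r=\mathrm{rw}_\varepsilon(f)$ such that $[q\ge0]$ weakly $\varepsilon$-approximates $f$. Apply Lemma 2 with $\varepsilon/3$.

At an open leaf, apply Lemma 4 to $q_\rho/\sigma(q_\rho)$, always with the same optimal tree for $q$. The sign is then wrong with probability at most $\varepsilon/3+\gamma\le2\varepsilon/3$. At every other leaf, use the constant $[\mathbb Eq_\rho\ge0]$. By Chebyshev's inequality this errs with probability at most $\varepsilon/3$ at a decided leaf. The total error with respect to $[q\ge0]$ is at most $\varepsilon$.

For each assignment to $H$, condition the circuit of its leaf on that assignment and conjoin the term describing the assignment. The disjunction of these $2^{|H|}$ circuits is a structured d-DNNF of the required size. ∎

## 5 Large d-DNNFs for Large Rank-Width

The lower bound uses only two properties of an approximation: it has many models, and very few of them lie in the lower tail of $q$.

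**Theorem 2.** *Let $0<\alpha,\delta\le1/2$ and $B\ge1$. There is $K=(B/\alpha\delta)^{O(1)}$ such that the following holds. Let $q$ be a quadratic polynomial with mean 0, variance 1 and weight matrix $M$. Suppose that $g$ has a d-DNNF of size $s$ and*
$$\Pr[g]\ge\alpha,\qquad\Pr[g\wedge q<-B]\le e^{-K}.$$
*Then some symmetric $M'$ satisfies $\|M-M'\|_F^2\le\delta$ and $\mathrm{rw}(M')\le O(\log s)+K\log n$. The implicit constants are absolute.*

For functions that are not nearly constant, this gives a bound that can be read off the given weights.

**Corollary 2.** *Let $0<\alpha,\delta\le1/2$. There is $K=(\alpha\delta)^{-O(1)}$ such that the following holds for every QTF $f=[q\ge0]$ with weight matrix $M$ and $\alpha\le\Pr[f]\le1-\alpha$. If all symmetric $M'$ with $\|M-M'\|_F^2\le\delta\sigma(q)^2$ have rank-width at least $r$, then $\mathrm{size}_{e^{-K}}(f)\ge2^{\Omega(r)}/n^K$.*

*Proof.* Write $f=[\hat q\ge\theta]$ with $\hat q=(q-\mathbb Eq)/\sigma(q)$. Chebyshev's inequality gives $\theta\ge-1/\sqrt\alpha$. Apply Theorem 2 to $\hat q$ and the approximation, with parameters $\alpha/2$, $\delta$ and $1/\sqrt\alpha$. ∎

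*Proof of Theorem 1 a).* It suffices to bound $\mathrm{rw}_{3\varepsilon}(f)$ and rescale $\varepsilon$. Let $f=[q\ge0]$, apply Lemma 2, and put $\delta=\varepsilon\gamma^2$. Let $K_1$ be the constant of Theorem 2 for $(1/2,\delta,B)$. Put $\alpha=e^{-K_1}/2$, and let $K_2$ be the constant for $(\alpha,\delta,B)$. Set $\varepsilon'=2^{-D}\min(\alpha,e^{-K_2})$, and let $g$ be a weak $\varepsilon'$-approximation of $f$ of size $s$.

If there is no open leaf, take $M'=0$ below. Otherwise choose an open leaf $\rho$ with $\sigma(q_\rho)$ minimal. Write $f_\rho=[\hat q\ge\theta]$, where $\hat q$ is $q_\rho$ normalized to mean 0 and variance 1. Then $|\theta|<B$, and there are two cases.

- If $\Pr[f_\rho]\le e^{-K_1}$, then Theorem 2 applies to $-\hat q$ and the constant function 1.
- Otherwise it applies to $\hat q$ and $g_\rho$, because $g_\rho$ differs from $f_\rho$ with probability at most $\min(\alpha,e^{-K_2})$.

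Rescale the resulting matrix and restrict it to $V\setminus H$. This gives $M'$ with $\|M_*-M'\|_F^2\le\delta\sigma(q_\rho)^2$ and rank-width at most $O(\log s)+(K_1+K_2)\log n$. Replace $M'$ by 0 if that is closer to $M_*$. Lemma 3 now applies, and
$$\mathrm{rw}_{3\varepsilon}(f)\le O(\log s)+(K_1+K_2)\log n+|H|.\qquad∎$$

The proof of Theorem 2 rests on the next lemma, which we prove at the end of the section. Call a product distribution *mild* if each coordinate has a law proportional to $e^{h_ix_i}$ with $|h_i|\le1$. Each coordinate then has variance at least $1-\tanh^2(1)>2/5$.

**Lemma 5.** *Let $\mu$ be a mild product distribution, and let $g$ have a d-DNNF of size $s$ with $\mu(g)\ge\beta>0$. For every quadratic polynomial $q$ with weight matrix $M$ there is a symmetric $M'$ with*
$$\|M-M'\|_F^2=O\big(\mathrm{Var}_\mu(q\mid g)\big),\qquad\mathrm{rw}(M')=O\big(\log(sn/\beta)\big).$$

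**Tilting towards the boundary.** We first treat matrices of small operator norm. The passage to product distributions is the Hubbard–Stratonovich transformation, used for instance by Bauerschmidt and Bodineau [2019].

**Lemma 6.** *Let $0<\alpha,\delta\le1/2$ and $B\ge1$. There is $K=(B/\alpha\delta)^{O(1)}$ such that the following holds. Let $N$ be symmetric with $\|N\|_F^2\le2$ and $\|N\|\le1/K$, and put $p(x)=\frac12(x^\top Nx-\operatorname{tr}N)$. Suppose that $g$ has a d-DNNF of size $s$, that $\Pr[g]\ge\alpha$, and that $\Pr[g\wedge p<-B]\le e^{-K}$. Then some symmetric $N'$ satisfies $\|N-N'\|_F^2\le\delta$ and $\mathrm{rw}(N')\le O(\log(sn))+K$.*

*Proof.* Increasing $B$ preserves the hypothesis, so assume $B\ge2/\sqrt\alpha$. Let $\eta$ be a small absolute multiple of $\delta$, and put $\Lambda=3B/\eta$. All requirements on $K$ below are met by a large enough polynomial in $\Lambda$.

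For $0\le\lambda\le\Lambda$, let $\mu_\lambda$ be the distribution proportional to $e^{-\lambda p}$, and let $\nu_\lambda$ be $\mu_\lambda$ conditioned on $g$. Since $p$ has mean 0 and variance at most 1, we have $\Pr[g\wedge p\le B]\ge\alpha/2$. Together with integration of the Hanson–Wright bound, this gives some $\ell=O(\Lambda^2)$ with
$$\mathbb E[g\,e^{-\lambda p}]\ge e^{-\ell},\qquad\mathbb E\,e^{4\Lambda|p|}\le e^{\ell}.\tag{3}$$

Let $m(\lambda)$ be the mean of $p$ under $\nu_\lambda$. Then $m(0)\le1/\sqrt\alpha\le B$. By Cauchy–Schwarz and (3),
$$m(\Lambda)\ \ge\ -B-e^{\ell}\,\mathbb E\big[g\,[p<-B]\,e^{2\Lambda|p|}\big]\ \ge\ -B-e^{(3\ell-K)/2}\ \ge\ -2B.$$
Since $m'(\lambda)=-\mathrm{Var}_{\nu_\lambda}(p)$, some $\lambda\in[0,\Lambda]$ has $\mathrm{Var}_{\nu_\lambda}(p)\le3B/\Lambda=\eta$. Fix this $\lambda$.

Put $J=\lambda(I/K-N)$. Then $J\succeq0$ and $\|J\|\le2\Lambda/K$, and on the cube $\mu_\lambda$ is proportional to $\exp(x^\top Jx/2)$. Draw $x$ from $\mu_\lambda$ and an independent standard Gaussian vector $\xi$. Set $w=J^{1/2}x+\xi$ and $h=J^{1/2}w$. The joint density of $(x,w)$ is proportional to $\exp(h^\top x-\|w\|^2/2)$, so the coordinates of $x$ are independent given $w$.

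Let $Q=\{i:|h_i|>1\}$ and $Y=(w,x_Q)$. Given $Y$, the variables outside $Q$ have a mild product distribution $\mu_Y$. Now condition the whole experiment on $g(x)=1$. Then $x$ has law $\nu_\lambda$, and $\xi$ is still an independent Gaussian. Three estimates hold in the conditioned experiment.

1. By the law of total variance, the mean of $\mathrm{Var}_{\mu_Y}(p\mid g)$ is at most $\eta$.
2. By (3), $\mu_\lambda(g)\ge e^{-2\ell}$. By Bayes' rule, the event $\mu_Y(g)<e^{-2\ell}/4$ has probability at most $1/4$.
3. We have $h_i=(Jx)_i+(J^{1/2}\xi)_i$, and the second term has variance at most $2\Lambda/K$. Under $\mathcal U$, Hoeffding's inequality bounds the probability of $|(Jx)_i|>1/2$ by $2\exp(-K^2/32\Lambda^2)$. By (3), the density of $\nu_\lambda$ with respect to $\mathcal U$ has $L^2$ norm at most $e^{2\ell}$. Hence
$$\Pr[i\in Q]\le2e^{2\ell}\exp(-K^2/64\Lambda^2)+8\Lambda/K\le\eta,$$
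and the mean of $\|N[Q,V]\|_F^2$ is at most $2\eta$.

By Markov's inequality, some value of $Y$ satisfies
$$\mathrm{Var}_{\mu_Y}(p\mid g)\le4\eta,\qquad\mu_Y(g)\ge e^{-2\ell}/4,\qquad\|N[Q,V]\|_F^2\le8\eta.$$
Condition $p$ and the circuit on $x_Q$ and apply Lemma 5. Pad the resulting matrix with zeros and give it the diagonal of $N$. This matrix has squared distance $O(\eta)\le\delta$ from $N$ and rank-width $O(\log(sn)+\ell)$. ∎

*Proof of Theorem 2.* Put $B_0=\sqrt{2/\alpha}$, and let $K_0$ be the constant of Lemma 6 for $(\alpha/2,\ \delta,\ B+B_0+2)$. Split the spectral decomposition of $M$ as $M_0+N$, where $M_0$ takes the eigenvalues of absolute value above $1/K_0$. Since $\|M\|_F^2\le2$, the rank $k$ of $M_0$ is at most $2K_0^2$.

Write $q=q_0+p$, with $p$ as in Lemma 6. The polynomial $q_0$ has mean 0 and variance at most 1. It depends only on $b^\top x$ and on the $k$ linear forms given by the unit eigenvectors of $M_0$. Rounding their coefficients to multiples of $1/(10n^2)$ gives a function $\tilde q_0$ with $|\tilde q_0-q_0|\le1$ everywhere.

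By Lemma 1, the function $g'=g\wedge[\tilde q_0\le B_0+1]$ has a d-DNNF of size $sn^{O(k+1)}$. Chebyshev's inequality gives $\Pr[g']\ge\alpha/2$. A model of $g'$ with $p<-(B+B_0+2)$ is a model of $g$ with $q<-B$. Thus Lemma 6 applies to $g'$ once $K\ge K_0$. The matrix $M'=M_0+N'$ has the required properties for a suitable $K=O(K_0^2)$. ∎

**Variance along proof trees.** It remains to prove Lemma 5. Take a normal d-DNNF for $g$ of size $s'=O(sn)$. A *proof tree* contains the output gate, both children of each of its AND gates, and one child of each of its OR gates. Its leaves are one literal for each variable. By determinism, proof trees correspond bijectively to models.

Draw $x$ from $\mu$ conditioned on $g$, and let $T$ be its proof tree. For the rest of the section, expectations refer to this experiment, and conditioning on a gate $t$ means conditioning on $t\in T$. Put $\pi_t=\Pr[t\in T]>0$.

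Let $T_t$ be the subtree of $T$ rooted at $t$, and call the rest of $T$ the *context* of $t$. Any subtree at $t$ can be combined with any context, and the probability of a proof tree is proportional to a product over its leaves. So, given $t$, the subtree and the context are independent.

We write $\hat t$ for the parent of $t$ in $T$ and $\bar t$ for its sibling. If the parent is an OR gate there is no sibling, and terms indexed by $\bar t$ are zero. Given $t$, let $m_t,\Sigma_t$ be the mean and covariance of $x_{S_t}$, and let $m^t,\Sigma^t$ be those of $x_{V\setminus S_t}$. Let $k_t$ and $k^t$ count the eigenvalues below $1/10$ of $\Sigma_t$ on $\mathbb R^{S_t}$ and of $\Sigma^t$ on $\mathbb R^{V\setminus S_t}$.

The first claim says that a likely gate constrains few directions. Arguments of this kind appear in [Vidick, 2012; Sherstov, 2012].

**Claim 1.** *Both $k_t$ and $k^t$ are $O(\log(2/\beta\pi_t))$.*

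*Proof.* Let $k=k_t\ge1$, let $P$ project onto the corresponding eigenvectors, and put $F(x)=\|P(x-m_t)\|$. Given $t$, the mean of $F^2$ is at most $k/10$, so $F^2\le k/5$ with probability at least $1/2$. The law of $x$ given $t$ is at most $\mu/\beta\pi_t$ pointwise. Hence $\mu(F\le\sqrt{k/5})\ge\beta\pi_t/2$.

Under $\mu$, the mean of $F^2$ is at least $2k/5$. Convex concentration bounds the mean squared distance of $F$ from its median by 64, so the median is at least $\sqrt{2k/5}-8$. For $k$ above an absolute constant, a second application gives $\beta\pi_t/2\le4e^{-\Omega(k)}$. The proof for $k^t$ is identical. ∎

For symmetric matrices put $\langle X,Y\rangle=\operatorname{tr}(MXMY)$. This form is symmetric, and it is nonnegative when both arguments are positive semidefinite. Consider matrices $X_t$ and $Y^t$ indexed by gates, with $Y^t=0$ at the root. Summation by parts gives two expressions for one quantity:
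$$
\Phi(X,Y)=\mathbb E\sum_{t\in T\setminus\{\text{root}\}}\langle X_t,\,Y^t-Y^{\hat t}\rangle
=\mathbb E\sum_{t\in T}\Big\langle X_t-\sum_{c}X_c,\ Y^t\Big\rangle,\tag{4}
$$
where $c$ ranges over the children of $t$ in $T$. Write $\Phi(\Sigma,\Sigma)$ for the case $X_t=\Sigma_t$, $Y^t=\Sigma^t$. Also put
$$\Psi=\mathbb E\sum_{t\in T\text{ AND}}\langle\Sigma_{t_1},\Sigma_{t_2}\rangle,$$
where $t_1,t_2$ are the children of $t$.

**Claim 2.** *Every non-root gate satisfies $\mathbb E[\Sigma^t-\Sigma^{\hat t}\mid t]\succeq0$. Moreover, $\Psi\le\mathrm{Var}(q)$ and $\Phi(\Sigma,\Sigma)\le2\,\mathrm{Var}(q)$.*

*Proof.* Given $t$ and its parent, $x_{V\setminus S_t}$ has mean $y_t=m^{\hat t}+m_{\bar t}$ and covariance $\Sigma^{\hat t}+\Sigma_{\bar t}$. Given only $t$, the vector $y_t$ has mean $m^t$. By the law of total covariance, its covariance is
$$\Gamma_t=\Sigma^t-\mathbb E[\Sigma^{\hat t}+\Sigma_{\bar t}\mid t]\succeq0.$$
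This proves the first statement.

For a real vector $y$ supported outside $S_t$, let $v_t(y)$ be the variance of $q(x_{S_t}+y)$ given $t$, and put $v_t=v_t(m^t)$. Then $v_t=0$ at leaves and $v_t=\mathrm{Var}(q)$ at the root. Replacing $m^t$ by $y$ adds $(y-m^t)^\top Mx_{S_t}$ and a constant to the polynomial. Therefore
$$\mathbb E[v_t(y_t)\mid t]=v_t+\langle\Sigma_t,\Gamma_t\rangle.\tag{5}$$

At an OR gate with chosen child $c$, the law of total variance gives $v_t\ge\mathbb E[v_c(y_c)\mid t]$. At an AND gate, the two child assignments are independent. Expanding around their means splits the polynomial into a function of the first, a function of the second, and a centered bilinear term. These three are uncorrelated, so
$$v_t=v_{t_1}(y_{t_1})+v_{t_2}(y_{t_2})+\langle\Sigma_{t_1},\Sigma_{t_2}\rangle.$$

Sum these relations over $T$, take expectations and use (5). All terms $v_t$ other than that of the root cancel, which leaves
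$$\mathrm{Var}(q)\ge\Theta+\Psi,\qquad\text{where }\ \Theta=\mathbb E\sum_{t\in T\setminus\{\text{root}\}}\langle\Sigma_t,\Gamma_t\rangle\ge0.$$
The first expression in (4) gives $\Phi(\Sigma,\Sigma)=\Theta+2\Psi$. ∎

**Linear sketches.** We now replace the circuit by low-rank linear maps that lose little more than the circuit does. Call a random matrix $A$ on $\mathbb R^S$ a *sketch* if $\mathbb EA=\mathbb EAA^\top$. Its *loss* is
$$\mathrm{loss}(A)=\mathbb E(I_S-A)(I_S-A)^\top=I_S-\mathbb EA.$$
Mixtures and block-diagonal sums of sketches are sketches, and their losses average and add, respectively.

**Claim 3.** *Let $A$ be a sketch with $\mathrm{loss}(A)\preceq G$, where $G$ has $k$ eigenvalues below 1. There is a fixed matrix $F$ of rank $k$ such that $A'=FA$ is a sketch with $\mathrm{loss}(A')\preceq G$ and*
$$\mathbb E(A-A')A'^\top=0,\qquad\mathbb E(A-A')(A-A')^\top=\mathrm{loss}(A')-\mathrm{loss}(A).$$

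*Proof.* Put $N=\mathbb EA$. The matrices $N$ and $N-(I_S-G)$ are positive semidefinite, so one congruence diagonalizes both. Thus $N=UDU^\top$ and $I_S-G=UD'U^\top$, where $U$ is invertible and $D,D'$ are diagonal with $D\succeq0$ and $D\succeq D'$.

Let $\Pi$ be the diagonal 0/1 matrix marking the positive entries of $D'$. By Sylvester's law of inertia it has rank $k$. Set $F=U\Pi U^{-1}$ and $N'=U\Pi DU^\top$. Then $FN=NF^\top=FNF^\top=N'$, which shows that $A'$ is a sketch and gives both identities. Since $\Pi D\succeq D'$, its loss $I_S-N'$ is at most $G$. ∎

For each gate $t$ we define an *inner sketch* $A_t$ on $\mathbb R^{S_t}$, a function of $T_t$, and an *outer sketch* $A^t$ on $\mathbb R^{V\setminus S_t}$, a function of the context. Their losses given $t$ are written $L_t$ and $L^t$. We maintain
$$L_t\preceq10\Sigma_t,\qquad L^t\preceq10\Sigma^t,\qquad\operatorname{rank}A_t\le k_t,\qquad\operatorname{rank}A^t\le k^t.\tag{6}$$

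Inner sketches are built from the leaves upwards.

- At a leaf, $A_t=I_{S_t}$. The loss is zero and $k_t=1$.
- At an AND gate, $A_t=A_{t_1}+A_{t_2}$. Here $\Sigma_t=\Sigma_{t_1}+\Sigma_{t_2}$ is block diagonal, so $k_t=k_{t_1}+k_{t_2}$.
- At an OR gate with random child $c$, the sketch $A_c$ has loss at most $10\,\mathbb E[\Sigma_c\mid t]\preceq10\Sigma_t$. Claim 3 gives $A_t=F_tA_c$.

Outer sketches are then built from the root downwards. At the root, $A^t=0$. At any other gate $t$, the matrix $A^{\hat t}+A_{\bar t}$ is a sketch given $t$. Its loss is at most $10\,\mathbb E[\Sigma^{\hat t}+\Sigma_{\bar t}\mid t]\preceq10\Sigma^t$, because $\Gamma_t\succeq0$. Claim 3 gives $A^t=F^t(A^{\hat t}+A_{\bar t})$. The matrices $F_t$ and $F^t$ depend only on the gate.

Put $E_t=I_{S_t}-A_t$ and $E^t=I_{V\setminus S_t}-A^t$. Let $\Delta_t=A_c-A_t$ at an OR gate with chosen child $c$, and $\Delta_t=0$ at all other gates. Telescoping gives $E_t=\sum_{t'\in T_t}\Delta_{t'}$. The approximating matrix is the following symmetric function of $T$:
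$$
M'=M-R-R^\top+W,
$$
$$
R=\sum_{t\in T}(E^t)^\top M\Delta_t,\qquad W=\sum_{t\in T\text{ AND}}\big(E_{t_1}^\top ME_{t_2}+E_{t_2}^\top ME_{t_1}\big).
$$
Informally, $R$ removes the interactions that both sketches miss, and $W$ restores those removed twice.

**Claim 4.** *For every $z\in T$, the block $M'[V\setminus S_z,S_z]$ has rank at most $k_z+k^z$.*

*Proof.* Take $u\in\mathbb R^{V\setminus S_z}$ with $A^zu=0$ and $v\in\mathbb R^{S_z}$ with $A_zv=0$. By (6), it suffices to show $u^\top M'v=0$.

The recursive definitions and the supports give two facts. For $t\in T_z$ we have $\Delta_tu=E_tu=A^tu=0$. For $t\in T\setminus T_z$ we have $A_tv=\Delta_tv=A^tv=0$. Consequently
$$u^\top Rv=\sum_{t\in T_z}u^\top M\Delta_tv=u^\top ME_zv=u^\top Mv.$$

Let $\mathcal B$ be the set of siblings of the gates on the path from $z$ to the root. In $v^\top Ru$, the gates of $T_z$ contribute nothing. Neither do the ancestors of $z$, for which $E^tv=0$. All remaining gates lie in the subtrees rooted in $\mathcal B$ and satisfy $E^tv=v$. Hence
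$$v^\top Ru=\sum_{t\in\mathcal B}v^\top ME_tu.$$

In $u^\top Wv$, only AND gates that are proper ancestors of $z$ contribute. If such a gate has child $t'$ on the path and child $t\in\mathcal B$, then $E_{t'}v=v$ and $E_tv=0$, so it contributes $(E_tu)^\top Mv$. Thus $u^\top Wv=v^\top Ru$, and the four terms of $u^\top M'v$ cancel. ∎

**Claim 5.** $\mathbb E\|M-M'\|_F^2\le1800\,\mathrm{Var}(q)$.

*Proof.* The summands of $W$ have disjoint supports, and $E_{t_1},E_{t_2}$ are independent given $t$. By (6) and Claim 2,
$$\mathbb E\|W\|_F^2=2\,\mathbb E\sum_{t\in T\text{ AND}}\langle L_{t_1},L_{t_2}\rangle\le200\,\Psi\le200\,\mathrm{Var}(q).$$

In $R$, the Frobenius product of the summands for $t$ and $t'$ is $\operatorname{tr}\big((E^t)^\top M\Delta_t\Delta_{t'}^\top ME^{t'}\big)$. It vanishes when the scopes are disjoint. Suppose $t'$ is a proper ancestor of $t$. Then $\Delta_{t'}I_{S_t}=ZA_t$ for a matrix $Z$ determined by the context of $t$, so $\Delta_t\Delta_{t'}^\top=\Delta_tA_t^\top Z^\top$. That context also determines $E^t$ and $E^{t'}$. Given the context, $\Delta_tA_t^\top$ has mean zero by Claim 3. Hence all cross terms vanish in expectation.

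For the remaining terms, Claim 3 and the construction give
$$\mathbb E[\Delta_t\Delta_t^\top\mid t]=\mathbb E\Big[L_t-\sum_cL_c\ \Big|\ t\Big]\succeq0.\tag{7}$$
Since subtree and context are independent, $\mathbb E\|R\|_F^2=\Phi(L,L)$. Now
$$\Phi(L,L)\le10\,\Phi(L,\Sigma)\le100\,\Phi(\Sigma,\Sigma)\le200\,\mathrm{Var}(q).$$
The first step uses the second expression in (4), together with (7) and $L^t\preceq10\Sigma^t$. The second uses the first expression in (4), together with Claim 2 and $L_t\preceq10\Sigma_t$. The triangle inequality for $R+R^\top-W$ finishes the proof. ∎

*Proof of Lemma 5.* The tree $T$ contains a gate with $\pi_t<1/(2s')$ with probability at most $1/2$. By Claim 5, $\|M-M'\|_F^2$ exceeds $5400\,\mathrm{Var}(q)$ with probability at most $1/3$. Fix a proof tree for which neither happens. Contracting its OR gates gives a binary tree with leaf set $V$. By Claims 1 and 4, this tree has width $O(\log(sn/\beta))$ for $M'$. ∎

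## 6 Tight Bounds for Sparse Graphs

A graph is *$d$-degenerate* if every nonempty subgraph has a vertex of degree at most $d$. Graphs of bounded degree and graphs excluding a fixed minor have bounded degeneracy. For such graphs the exponents match up to constant factors.

**Theorem 3.** *For every $d\ge1$ and $0<\varepsilon\le1/2$ there are $\varepsilon'>0$ and $C$ such that every QTF $f=[q\ge0]$ with a $d$-degenerate graph satisfies*
$$\mathrm{size}_{\varepsilon'}(f)\ge2^{\Omega(\mathrm{tw}_\varepsilon(f)/d^3)}/n^C,\qquad\mathrm{size}_{2\varepsilon}(f)\le n^C\,2^{O(\mathrm{tw}_\varepsilon(f))}.$$
*Hence a class of such functions has weak $\varepsilon$-approximations by polynomial-size d-DNNFs for every fixed $\varepsilon>0$ if and only if $\mathrm{tw}_\varepsilon=O(\log n)$ on the class for every fixed $\varepsilon>0$.*

Rank-width is known to bound treewidth in sparse graphs [Fomin et al., 2010]. We need a weighted version that tolerates errors.

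**Lemma 7.** *Let the weight matrix $M$ have a $d$-degenerate graph, and let $M'$ be symmetric of rank-width $r$. Setting some entries of $M$ to zero gives a symmetric $M''$ with $\mathrm{tw}(M'')\le24d^3r$ and $\|M-M''\|_F^2\le8\|M-M'\|_F^2$.*

*Proof.* Orient the graph with all in-degrees at most $d$, and take a tree of width $r$ for $M'$. For a variable $u$ and a tree edge $e$, let $Z$ be the set of variables that $e$ separates from $u$. Let $a_u\in\mathbb R^Z$ have entry $M_{uz}$ when $u\to z$ is an arc, and 0 otherwise. Say that $u$ *passes* $e$ if
$$\|(M-M')[u,Z]\|^2<\|a_u\|^2/4.$$

We show that the set $Q$ of variables passing $e$ from one side has size at most $8d^3r$. Form $Q'\subseteq Q$ by keeping each element independently with probability $\kappa=1/(4d^2)$. Let $Z'\subseteq Z$ consist of the variables with no arc into $Q'$. On $Z'$, row $u\in Q'$ of $M$ agrees with $a_u$.

Let $G$ be $M[Q',Z']$ with row $u$ divided by $\|a_u\|$. Its rows have norm at most 1 and its columns have at most $d$ nonzero entries, so $\|G\|^2\le d$. The equally scaled block of $M'$ has rank at most $r$ and squared distance at most $|Q'|/4$ from $G$. By the Eckart–Young theorem,
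$$\|G\|_F^2-dr\le|Q'|/4.$$
On the other hand, $\|G\|_F^2$ is at least $|Q'|$ minus the number of paths $u\to z\to u'$ with $u,u'\in Q'$. At most $d^2|Q|$ such paths have both ends in $Q$, and their two ends are distinct. Taking expectations,
$$dr\ge\big(\tfrac34\kappa-\kappa^2d^2\big)|Q|=|Q|/(8d^2).$$

Keep an arc $u\to z$ exactly when $u$ passes every tree edge between $u$ and $z$. Group the deleted arcs out of $u$ by the first edge that $u$ does not pass. The sets $Z$ of these edges are disjoint, so the squared weights of the deleted arcs sum to at most $4\|(M-M')[u,V]\|^2$. Summing over $u$, and counting each arc twice for symmetry, gives the error bound.

Put $u$ in the bag of every tree node reachable from leaf $u$ along edges that $u$ passes. This is a tree decomposition of the remaining graph. Each node has at most three incident edges, so its bag has at most $24d^3r+1$ elements. ∎

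*Proof of Theorem 3.* For the lower bound, follow the proof of Theorem 1 a) with $\delta/8$ in place of $\delta$, and apply Lemma 7 to $M_*$ and $M'$. The matrix $M''$ satisfies the hypotheses of Lemma 3. Restoring $H$ raises the treewidth by at most $|H|$.

For the upper bound, follow the proof of Theorem 1 b) with this replacement for Lemma 4. Given a polynomial of variance 1 and treewidth $k$, round its coefficients to multiples of $\gamma/n^2$. This changes its value by at most $\gamma$ and leaves $(n/\gamma)^{O(1)}$ possible partial sums.

Take a nice tree decomposition with an empty root bag. Create a gate for each node, each assignment to its bag and each partial sum. The gate accepts the assignments to the variables forgotten so far for which the monomials containing such a variable add up to that sum. A forget node is a decision on one variable, an introduce node reuses the gates of its child, and a join node is a deterministic disjunction of decomposable conjunctions. The size is $2^{O(k)}(n/\gamma)^{O(1)}$. ∎

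**An easy class.** For every fixed excluded minor and every $j\ge2$, the edges of a graph without that minor can be split into $j$ classes such that deleting any one class leaves bounded treewidth [DeVos et al., 2004]. Deleting the lightest class from $M_*$ costs squared error at most $\|M_*\|_F^2/j\le2\sigma(q_\rho)^2/j$ for every leaf $\rho$. By Lemma 3, $\mathrm{tw}_\varepsilon$ is bounded. So for fixed $\varepsilon$, every QTF on such a graph has a weak $\varepsilon$-approximation by a polynomial-size d-DNNF. This includes square grids, whose treewidth is $\sqrt n$.

**A hard class with small rectangle covers.** Let $G$ be a disjoint union of at least two 3-regular expanders with $k$ vertices each, and let $q=\sum_{uv\in E(G)}x_ux_v$. Since $q$ is centered, hypercontractivity shows that it takes each sign with probability bounded below by a constant.

After deleting a sufficiently small constant fraction of the edges, some component still has treewidth $\Omega(k)$. Indeed, a small balanced separator together with the deleted edges would contradict expansion. Corollary 2 and Lemma 7 therefore give
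$$\mathrm{size}_\varepsilon([q\ge0])\ge2^{\Omega(k)}/n^{O(1)}$$
for some constant $\varepsilon>0$.

Yet this function has a balanced disjoint rectangle cover of size $O(n)$. Split the components into two balanced groups, and use one rectangle for each value of $q$ on the first group. When $k=o(n)$, restricting to one component does not help either, since the restriction is usually almost constant.

**Determinism is needed.** For the same function, let $m=|E(G)|$ and $j=\lceil w\sqrt m\,\rceil$ for a constant $w$. Following the random DNFs of O'Donnell and Wimmer [2007], take the disjunction of $2^j$ independent tests. Each test samples $j$ edges with replacement and requires equal values at the two ends of each.

An input passes a test with probability $2^{-j}(1+q(x)/m)^j$. By anti-concentration, a large enough $w=w(\varepsilon)$ yields a weak $\varepsilon$-approximation. Each test is a DNF with at most $2^j$ terms, so the total size is $2^{O(\sqrt n)}$ for fixed $\varepsilon$. For $k=n/2$ this is far below our lower bound, so Theorem 1 a) fails for non-deterministic DNNF.

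## 7 Conclusion

For quadratic threshold functions, constant error and the uniform distribution, the d-DNNF size of weak approximations is determined by approximate rank-width, up to polynomial factors, a change of the error constant and a factor $\log\log n$ in the exponent. On graphs of bounded degeneracy that last factor disappears, and the optimal strategy is to delete light interactions and run dynamic programming on the rest.

Two quantitative gaps remain. We do not know whether the factor $\log\log n$ is necessary for dense matrices. Also, the error in Corollary 2 is exponentially small in a polynomial of $1/\delta$, and we do not know whether a polynomial relation holds.

It would be interesting to find the right parameter for threshold functions of higher degree. Claim 1 does not extend directly, because fixing one variable already creates many linear relations among monomials of degree at most two. Finally, our results concern size. An efficient algorithm for approximating a given matrix by one of nearly minimal rank-width would be the main step towards a compiler that is nearly optimal on every quadratic classifier.

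## Appendices

### Missing Proof of Section 2

*Proof of Lemma 1.* We may assume that $g$ is satisfiable and that its circuit is normal, of size $O(sn)$. For each gate $t$ and each integer vector $z\in[-nW,nW]^k$, we build a gate $(t,z)$. It accepts the models of $t$ on which the $k$ forms, restricted to $S_t$, take the values $z$.

For a literal, $(t,z)$ is that literal or the constant 0. For an OR gate, it is $(t_1,z)\vee(t_2,z)$. For an AND gate, it is the disjunction of $(t_1,z_1)\wedge(t_2,z_2)$ over all $z_1+z_2=z$. The output is the disjunction of the gates $(\text{root},z)$ over the vectors $z$ accepted by $\varphi$. Distinct value vectors exclude each other, so all disjunctions are deterministic. The size bound follows by counting pairs $(z_1,z_2)$. ∎

### Missing Proof of Section 3

*Proof of Lemma 2.* We follow the argument of Kane [2014, Lemma 16]. By anti-concentration, we can choose $\tau=\tau(\varepsilon)$ and $\gamma=\Theta(\varepsilon^2)$ with $\gamma\le\varepsilon$ such that every $\tau$-regular leaf is decided or open. It suffices to find a bounded set of variables whose random assignment makes the polynomial $\tau$-regular or decided with probability at least $1/648$. Repeating this step $O(\log(1/\varepsilon))$ times on the unsuccessful leaves then gives the tree.

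The zero polynomial is decided, so assume $\mathbb Eq^2=1$. Put $\zeta=\tau/(2B^2+2)$ and $\eta=\zeta^2/(18\cdot648)$. The influences sum to at most 2, so at most $2/\eta$ variables have influence above $\eta$. Let $\rho$ be a random assignment to them.

As a function of $\rho$, the quantity $\mathbb Eq_\rho^2$ has mean 1 and second moment at most $\mathbb Eq^4\le81$. By the Paley–Zygmund inequality it is at least $1/2$ with probability at least $1/324$.

Each $\partial_iq$ has degree one. By Jensen's inequality and hypercontractivity, the sum of the squared influences of $q_\rho$ has mean at most $9\cdot2\eta=18\eta$. So some influence of $q_\rho$ exceeds $\zeta$ with probability at most $1/648$.

With probability at least $1/648$, then, $\mathbb Eq_\rho^2\ge1/2$ and all influences are at most $\zeta$. If $\sigma(q_\rho)^2\ge\zeta/\tau$, the polynomial $q_\rho$ is $\tau$-regular. Otherwise
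$$(\mathbb Eq_\rho)^2\ge\tfrac12-\sigma(q_\rho)^2\ge B^2\sigma(q_\rho)^2,$$
and the leaf is decided. ∎
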